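# Tight Rates for the Distributed Lagrangian Method with Predetermined Stepsizes: One Resource, Dynamic Networks, and Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doan and Beck studied a distributed Lagrangian method for sharing one resource over a dynamic network under noisy demand. They bounded its dual error after $K$ iterations by a multiple of $\ln K/\sqrt K$. We determine how far the method can be improved by choosing its stepsizes and averaging weights in advance, for a known horizon. Consider $n\ge2$ nodes with convex costs, normalized capacities and optimal price, doubly stochastic weights that mix within $\tau\le K/2$ steps, and independent zero-mean noise bounded by $\sigma\le1$. The best worst-case dual error is of order $\tau/K+\sigma/\sqrt{nK}$. Without noise, the best worst-case error of the averaged allocations, in cost and balance, is of order $(\tau/K)\ln(K/\tau)$. No choice of weights and of nonnegative stepsizes, monotone or not, removes this logarithm. With noise and non-increasing stepsizes, the exact order for the allocations has the further term $\sigma\sqrt{L\ln L/(nK)}$, where $L=\ln(8n\tau/\sigma^2)$.

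## I. Introduction

We consider the allocation of a single resource among $n$ nodes,

$$
\mathsf P:\quad \text{minimize } F(\mathbf x)=\frac1n\sum_{i=1}^n f_i(x_i)\quad\text{subject to } x_i\in\mathcal X_i,\quad \sum_{i=1}^n(x_i-b_i)=0 .
$$

Here $\mathcal X_i$ is a compact interval and $f_i$ is convex and continuous on it. Both are private to node $i$. Economic dispatch is the standard example, with $x_i$ the output of a generator and $b_i$ a local load.

In the method of Doan and Beck [1], each node keeps a price, averages it with those of its neighbors, responds optimally to the result, and corrects the price by its measured imbalance. They prove that a running average of the prices has a dual gap, summed over the nodes, of $\mathcal O(n\ln K/((1-\delta)\sqrt K))$, where $1-\delta$ is a spectral gap. They relate the square root to centralized subgradient methods and attribute the logarithm to the distributed implementation. They give no rate for the allocations.

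With one resource the dual variable is a scalar, so the usual high-dimensional lower bounds say nothing about this method. We show that the square root is needed only for the noise. The logarithm can be removed for the prices. For the allocations it cannot, even with a central coordinator.

### A. Related work

The price update is the distributed subgradient method of [2]. Recovery of primal solutions by averaging is analyzed in [3] and, over networks, in [4]. These analyses balance a term $1/(\alpha K)$ against a term proportional to the stepsize $\alpha$, which gives $K^{-1/2}$ at best. Wu et al. [5] recently obtained $\mathcal O(K^{-1/2})$ for the last local iterate on a fixed network, in any dimension. To our knowledge, no uniform rate faster than $K^{-1/2}$ has been published for this iteration with general convex costs. Faster rates are known for other algorithms [6]. For a single-link scheduling problem, Neely [7] obtained convergence time $\mathcal O(\varepsilon^{-1}\ln\varepsilon^{-1})$ with problem-dependent constants.

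Among lower bounds, Duchi et al. [8] use an eigenvector of the weight matrix to show that dual averaging needs $\Omega(1/(1-\delta))$ iterations for constant accuracy. Olshevsky [9] shows that the error depends on the network for the particular stepsize $1/\sqrt k$. The black-box bounds of [10], [11] need a dimension that grows with the horizon. For the centralized method on the line, the best constant stepsize gives last-iterate error $\Theta(K^{-1/2})$ [12], [13], and the upper bound survives additive i.i.d. noise [14].

We borrow several ideas:

- stepsizes that decay toward a known horizon [15], [16], and geometric stepsizes [17];
- one-dimensional monotonicity [12] and eigenvector instances [8];
- holding an iterate at a kink until a chosen time (see, for example, [18]);
- the covering argument behind Stein's $L\log L$ theorem [19], in a discrete form;
- the splitting of Rademacher sums used in [20].

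### B. Contribution of this work

The iteration of [1] is left unchanged. Under Assumptions 1–3 below, we optimize over predetermined stepsizes and averaging weights.

- Without noise, every choice has worst-case allocation error $\Omega((\tau/K)\ln(K/\tau))$ and price error $\Omega(\tau/K)$. For non-increasing stepsizes and large $K$, a spectral version of the allocation bound holds on each fixed connected graph with lazy Metropolis weights and $n\ge3$.
- Two explicit schedules, one for prices and one for allocations, attain these orders on all networks with mixing time at most $\tau$.
- With noise, the optimal price error gains the term $\sigma/\sqrt{nK}$, which no algorithm can avoid. For non-increasing stepsizes, the corresponding term for the allocations is larger by a factor of exact order $\sqrt{L\ln L}$.

Section II treats known demand and Section III uncertain demand. Section IV specializes the results and Section V concludes. All proofs are in the Appendix.

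**Notation.** We write $\mathbf J=\mathbf 1\mathbf 1^T/n$, and $\|\cdot\|_\infty$ for the maximum absolute row sum. The relations $\lesssim,\gtrsim,\asymp$ hide absolute constants only. The one-sided derivatives of a convex function $q$ are $q'_-$ and $q'_+$.

## II. Distributed Lagrangian Methods

### A. Main Algorithm

Let $q_i(\lambda)=\max_{x\in\mathcal X_i}\{\lambda(b_i-x)-f_i(x)\}$ and $q=\frac1n\sum_iq_i$. Denote the minimum of $q$ by $q^*$ and the optimal value of $\mathsf P$ by $F^*$.

**Assumption 1.** Some feasible point lies in the relative interior of $\prod_i\mathcal X_i$, so that $F^*=-q^*$. Moreover, $|x-b_i|\le1$ on $\mathcal X_i$, and $q$ has a minimizer with $|\lambda^*|\le1$.

The two bounds fix the units of quantity and price.

**Assumption 2.** The weight matrices $\mathbf A(k)$ are deterministic and doubly stochastic, and for all $k\geq 0$

$$\|\mathbf A(k+\tau-1)\cdots\mathbf A(k)-\mathbf J\|_\infty\le\tfrac12 .$$

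The connectivity and weight assumptions of [1] imply this for some finite $\tau$ [21]. If every $\mathbf A(k)$ has second singular value at most $\delta<1$, one may take $\tau=\lceil\ln(2\sqrt n)/(1-\delta)\rceil$.

**Algorithm 1** ([1]). Start from $\lambda_i(0)=0$. For $k=0,\dots,K-1$, node $i$ computes

$$
\begin{aligned}
v_i(k+1)&=\textstyle\sum_j a_{ij}(k)\lambda_j(k),\\
x_i(k+1)&\in\arg\min_{x\in\mathcal X_i}\{f_i(x)+v_i(k+1)\,x\},\\
\lambda_i(k+1)&=v_i(k+1)+\alpha_k\,(x_i(k+1)-\ell_i(k)).
\end{aligned}
$$

In this section $\ell_i(k)=b_i$. Ties may be broken in any way that does not look into the future.

A *schedule* consists of stepsizes $\alpha_k\ge0$ and a probability vector $w$. It may depend on $K,n,\tau$ and the noise level, but not on the instance. The output is either the allocation $\hat x_i=\sum_{k=0}^{K-1}w_kx_i(k+1)$ or the price $y_i=\sum_{k=0}^Kw_k\lambda_i(k)$. This covers last iterates and the running average of [1]. The worst-case errors of a schedule are

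$$
\mathcal E_A=\sup\mathbb E\Big[|F(\hat{\mathbf x})-F^*|+\Big|\frac1n\sum_i(\hat x_i-b_i)\Big|\Big],\qquad
\mathcal E_P=\sup\max_i\mathbb E[q(y_i)-q^*].
$$

The suprema run over instances, networks, tie-breaking rules and, in Section III, noise distributions. Throughout, $n\ge2$, $K\ge2\tau$, and

$$\Phi=\frac\tau K\ln\frac K\tau .$$

### B. Convergence Analysis

Our first result limits every schedule.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with no noise. Every schedule satisfies*

(a) $\mathcal E_A\gtrsim\Phi$;

(b) $\mathcal E_P\gtrsim\tau/K$.

*Linear costs and matrices $\mathbf A(k)\in\{\mathbf I,\mathbf J\}$ suffice for both bounds.*

The logarithm comes from a conflict between cost and balance. A small cost error forces much of the averaging weight onto periods of small stepsizes. However, one large step can push the price into a region where the imbalance is small but keeps its sign for a long time. The stepsizes must therefore pass slowly through every intermediate scale. For $\tau=1$ the proof uses only $\mathbf A(k)=\mathbf J$, so this conflict is present with a central coordinator.

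Theorem 1 chooses outages and ties to suit the schedule. For non-increasing stepsizes, neither is needed.

**Theorem 2.** *Let $\mathbf A(k)=\mathbf A$ be symmetric and doubly stochastic, and suppose that its second largest singular value $\delta\in(0,1)$ is an eigenvalue. There is $K_0(n,\delta)$ such that the following holds for $K\ge K_0$. For every schedule with non-increasing stepsizes, some noise-free instance satisfying Assumption 1 has allocation error at least*

$$\frac{\delta}{25(1-\delta)}\cdot\frac{\ln K}{K}$$

*on this network, however ties are broken.*

## III. Distributed Stochastic Lagrangian Methods

### A. Main Algorithm

Algorithm 1 now runs on measurements $\ell_i(k)=b_i+\eta_i(k)$.

**Assumption 3.** The $\eta_i(k)$ are independent over $i$ and $k$, have zero mean, and satisfy $|\eta_i(k)|\le\sigma\le1$.

Put

$$s=\frac\sigma{\sqrt n},\qquad L=\ln\frac{8\tau}{s^2},\qquad \Psi=s\sqrt{\frac{L\ln L}{K}},$$

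with $\Psi=0$ when $\sigma=0$. We use the following two schedules.

*Price schedule.* Output $y_i=\lambda_i(K)$, with

$$\alpha_k=\frac{(1-k/K)^2}{\tau+s\sqrt K}.\tag{1}$$

*Allocation schedule.* Let $\Lambda=\lceil\ln(e+\min\{K/\tau,\tau/s^2\})\rceil$, $m=\lfloor K/(\Lambda+1)\rfloor$ and $T=K-m$. If $m\geq 2\tau$, average the last $m$ allocations uniformly, with

$$\alpha_k=\frac{\exp(-\min\{k,T\}/m)}{\tau+s\sqrt m}.\tag{2}$$

If $m<2\tau$, take $\alpha_k\equiv0$ and any weights.

Without noise, both schedules start with a stepsize of order $1/\tau$, however long the horizon.

### B. Convergence Analysis

**Theorem 3.** *Let Assumptions 1–3 hold. Then*

(a) *the allocation schedule has* $\mathcal E_A\lesssim\Phi+\Psi$;

(b) *the price schedule has* $\mathcal E_P\lesssim\tau/K+s/\sqrt K$.

**Theorem 4.** *Let Assumptions 1–3 hold. Then*

(a) *every schedule, and indeed every algorithm that learns the $b_i$ only through the $nK$ measurements, has* $\mathcal E_A,\mathcal E_P\gtrsim s/\sqrt K$;

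(b) *every schedule with non-increasing stepsizes has* $\mathcal E_A\gtrsim\Phi+\Psi$.

Zero noise is allowed by Assumption 3, so Theorem 1 still applies. The exact rates follow.

**Corollary 1.** *Under Assumptions 1–3,*

$$\inf_{\text{schedules}}\mathcal E_P\asymp\frac\tau K+\frac{\sigma}{\sqrt{nK}},\qquad
\inf_{\substack{\text{non-increasing}\\ \text{schedules}}}\mathcal E_A\asymp\frac\tau K\ln\frac K\tau+\sigma\sqrt{\frac{L\ln L}{nK}} .$$

*If $\sigma=0$, the second relation also holds over all schedules.*

## IV. Case Studies

### A. An intermittent coordinator

Suppose that exact averaging is available at least once in every $B$ iterations, so that $\tau=B$. With known demand and small $\varepsilon$, the optimal number of iterations for accuracy $\varepsilon$ is $\Theta(B/\varepsilon)$ for the price. For the allocations it is $\Theta((B/\varepsilon)\ln(1/\varepsilon))$.

### B. Lazy Metropolis weights

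These are the weights simulated in [1]. On a fixed connected graph with $n\ge3$, the matrix is positive semidefinite with trace at least $n/2$, so $\delta\ge1/4$. For known demand, non-increasing stepsizes and large $K$, Theorems 2 and 3 show that the optimal allocation error on that graph is $\ln K/((1-\delta)K)$ up to a factor $\mathcal O(\ln n)$. On a path, both $\tau$ and $1/(1-\delta)$ are of order $n^2$ [22], and the optimal error is $\Theta(n^2\ln K/K)$.

## V. Concluding Remarks

For one resource and a known horizon, a change of schedule improves the noise-free rate of [1] from $\ln K/\sqrt K$ to $1/K$ for prices, and gives $\ln K/K$ for allocations. Neither order can be improved by another predetermined schedule. Under noise, the leading term of the price error is independent of the network. With non-increasing stepsizes, the leading term of the allocation error still depends on it, but only through $\sqrt{L\ln L}$.

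We do not know whether non-monotone stepsizes can remove this last factor. Apart from Theorem 4(a), our lower bounds do not cover adaptive stepsizes or other algorithms. The upper bounds rely on the ordering of the real line and do not cover several coupled resources.

## Appendix

### A. Preliminaries and Notations

At step $k$, node $i$ *queries* the price $v_i(k+1)$. Its *response* is $g_i(k)=b_i-x_i(k+1)\in\partial q_i(v_i(k+1))$. Let $z_k$, $G_k$ and $\xi_k$ be the averages over $i$ of $\lambda_i(k)$, $g_i(k)$ and $\eta_i(k)$. Then

$$z_{k+1}=z_k-\alpha_k(G_k+\xi_k),\qquad z_0=0 .$$

Write $H(k)=\sum_{t<k}\alpha_t$, and $w\{\cdot\}$ for the total weight of a set of steps. The *mass* of a set of steps is the sum of their stepsizes.

The imbalance of $\hat{\mathbf x}$ is $|\hat G|$, where $\hat G=\sum_kw_kG_k$. Define

$$\Gamma=F(\hat{\mathbf x})-F^*-\lambda^*\hat G=\frac1n\sum_i\big[f_i(\hat x_i)+\lambda^*(\hat x_i-b_i)+q_i(\lambda^*)\big].$$

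Every summand is nonnegative. Both $\Gamma$ and $|\hat G|$ are at most the allocation error of the run.

A node with $b_i=0$, $\mathcal X_i=[-g^+,-g^-]$ and $f_i(x)=-\theta x$ responds with $g^-$ at prices below $\theta$ and with $g^+$ above. At $\theta$ it may respond with any intermediate value. A group of identical nodes of this kind has *type* $(\theta;g^-,g^+)$ if $g^-$ and $g^+$ are its joint *contributions* to $G_k$. Its nodes break ties identically.

If $\lambda^*=0$ and $\theta\ne0$, linearity of the costs shows that such a group adds at least

$$|\theta|\,(g^+-g^-)\;w\{k:\ \theta\text{ lies strictly between }0\text{ and the group's query}\}\tag{3}$$

to $\Gamma$. In each instance below built from such groups, $0$ lies strictly between the smallest and largest possible values of $G_k$. This gives the interior point of Assumption 1. The symbols $U$ and $V$ denote a partition of the nodes into groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Each holds at least a third of the nodes.

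**Lemma 1.** *If $\mathcal E_A\le\varepsilon$, then $w\{k:H(k)<1/p\}\le\varepsilon/p$ for all $p\in(0,1]$.*

*Proof.* Let all nodes form one group of type $(1;-p,h)$. On any network, the query is $pH(k)$ and $G_k=-p$ as long as $pH(k)<1$. Hence $-\varepsilon\le\hat G\le h-p\,w\{k:pH(k)<1\}$. Let $h\downarrow0$. ∎

### B. Proofs of Results in Section II

Dividing all responses by $5$ and multiplying all stepsizes by $5$ leaves the prices unchanged and divides the errors by $5$. In proving Theorem 1 we may therefore allow responses up to $5$ in absolute value.

Cut the steps into $N=\lceil K/\tau\rceil$ consecutive *blocks* of length $\tau$, the last possibly shorter. Block $j$ has mass $S_j$ and weight $W_j$. We write $S(j,m]$ and $W(j,m]$ for the sums over blocks $j+1,\dots,m$, and $S[j,m]=S_j+S(j,m]$. We set $\mathbf A(k)=\mathbf J$ at the first step of every block, which ensures Assumption 2. At the other steps, $\mathbf A(k)=\mathbf J$ unless stated otherwise.

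For $p\in(0,1/2]$ and $a>0$, consider the instance

$$U\text{ of type }(0;\,-1-p,\,0),\qquad V\text{ of type }(-a;\,1-p,\,1).\tag{4}$$

It has $\lambda^*=0$, and $-2p\le G_k\le1$ always. At a common query, $G_k=-p$ on $(-a,0)$ and $G_k=-2p$ below $-a$. Two moves are available from $z=0$.

- *Rest.* Group $U$ contributes $-1$. Then $G_k=0$ and $z$ stays at $0$.
- *Kick in block $j$.* Use $\mathbf A(k)=\mathbf I$ after the first step of the block. Group $U$ contributes $0$ and so stays at price $0$. Group $V$ contributes $1$ or $1-p$. Thus $G_k\ge1-p\geq 1/2$, and the price of $V$ is at most $z_k$.

**Lemma 2.** *In (4), let $z=0$ at the start of block $j$, and let $4pS(j,m]\le S_j$ for some $m>j$. There is a run, called an excursion, with $z=0$ at the end of block $m$ and the following property. At each step $k$ of blocks $j+1,\dots,m$ we have $G_k\le-p$, and all nodes query a price of at most $-p$ times the mass remaining until the end of block $m$.*

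*Proof.* Define $\zeta$ backward from the value $0$ at the end of block $m$. Put $\zeta_k=\zeta_{k+1}-p\alpha_k$ if this number is at least $-a$, and $\zeta_k=\zeta_{k+1}-2p\alpha_k$ otherwise. Under $\mathbf A(k)=\mathbf J$, this is a possible trajectory of $z$, and it has the required properties. It remains to join it during block $j$.

A full kick ends at $z\le-S_j/2\le-2pS(j,m]\le\zeta$. Let $k$ be the first step of the kick with $z_{k+1}\le\zeta_{k+1}$. Then $z_k\ge\zeta_k$. At step $k$, group $U$ queries $0$, so it can lower its contribution continuously to $-1-p$. Consider this extreme choice.

If $V$ contributes $1-p$, then $z_{k+1}=z_k+2p\alpha_k\ge\zeta_{k+1}$. If $V$ contributes $1$, its price is at least $-a$, so $z_k\ge-a$ and

$$z_{k+1}\ge\max\{\zeta_k,-a\}+p\alpha_k\ge\zeta_{k+1}.$$

Hence some choice gives $z_{k+1}=\zeta_{k+1}$. From then on use $\mathbf J$ and follow $\zeta$. ∎

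**Lemma 3.** *Let $\mathcal E_A\le\varepsilon$ and put $R_j=W(j,N]$. Then*

(i) $W_j\le\varepsilon$;

(ii) *if $W(j,m]>4\varepsilon$, then* $S_jW(j,m]\le8\varepsilon S(j,m]$;

(iii) $S_jR_j\le160\,\varepsilon N$.

*Proof.* (i) Rest, then kick in block $j$. Whatever follows, $\hat G\ge(1-p)W_j-2p$. Let $p\downarrow0$.

(ii) We may assume $S_j>0$. Take $p=\min\{1/2,\,S_j/(4S(j,m])\}$. Rest, make the excursion from $j$ to $m$, and rest again. Then $-\varepsilon\le\hat G\le W_j-pW(j,m]$, so $pW(j,m]\le2\varepsilon$ by (i). This forces $p<1/2$, and the claim follows.

(iii) Let $j$ maximize $S_jR_j$, and assume that the maximum is positive. Let $m>j$ be the first block with $R_m\le R_j/2$. By maximality, $S_l\le2S_j$ for $j<l<m$. Take $p=1/(16N)$ and $a=S_j/5$.

Rest, then kick in block $j$, which gives $z\le-S_j/2$. Up to the start of block $m$, $z$ rises by at most $2p\cdot2NS_j=S_j/4$. In block $m$ use $\mathbf I$ after the first step, so that the price of $V$ cannot rise. Group $V$ then queries below $-a$ throughout blocks $j+1,\dots,m$. By (3), $\varepsilon\ge apR_j/2=S_jR_j/(160N)$. ∎

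**Proof of Theorem 1(a).** It suffices to show $\mathcal E_A\gtrsim\ln N/N$. Lemma 3(i) gives $\mathcal E_A\ge1/N$, so we may assume that $N$ exceeds a large absolute constant. Suppose that $\mathcal E_A\le\varepsilon:=10^{-4}\ln N/N$.

*Step 1: cells.* Call block $j$ a *middle block* if $R_j\ge1/8$ and the mass preceding it is at least $1/(8\varepsilon)$. Middle blocks are consecutive. By Lemma 1 with $p=8\varepsilon$ and Lemma 3(i), their total weight is at least $3/4-2\varepsilon$. By Lemma 3(iii), each has mass at most $1280\varepsilon N\le\ln N$.

Group the middle blocks from the left into consecutive *cells* of weight in $(8\varepsilon,9\varepsilon]$. Group the cells into consecutive disjoint triples, discarding remainders. There are at least $1/(40\varepsilon)$ triples. At least $1/(80\varepsilon)$ of them contain at most $80\varepsilon N\le\ln N$ blocks; call these *lean*. A lean triple has mass at most $\ln^2N$. Call a cell *short* if its mass is at most $\mu=N^{-1/4}$.

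*Step 2: the cost forces many short cells.* Suppose that at least $1/(160\varepsilon)$ lean triples contain no short cell. Use (4) with $p=\mu/(4\ln^3N)$ and $a=p\mu$. In each such triple, the first cell contains a block $j$ with $S_j\ge\mu/\ln N=4p\ln^2N$. By Lemma 2 we can make an excursion from $j$ to the end of the triple. Make all these excursions, resting in between.

The third cell of each of these triples has mass greater than $\mu$, so all queries in its second cell lie below $-a$. By (3),

$$\Gamma\ge ap\cdot\frac{8\varepsilon}{160\varepsilon}=\frac{N^{-3/4}}{320\ln^6N}>\varepsilon ,$$

a contradiction. The number $Q$ of short cells therefore satisfies $1/(160\varepsilon)<Q<1/(8\varepsilon)$, where the upper bound holds because the total weight is $1$.

*Step 3: the balance forces mass at every scale.* We claim that

$$\sum_{j:\,S_j\le d}S_j\ \ge\ \frac{Qd}2\qquad\text{for all }d\in[2\mu,1].\tag{5}$$

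Call a block *free* if it belongs to no short cell. Let $\nu(j,m]$ count the short cells contained in blocks $j+1,\dots,m$. Let $m$ be the last block of the last short cell, and let $j<m$ be the last free block with

$$S[j,m]>d\,\nu(j,m].$$

Such a block exists. Indeed, block $1$ is free, and the mass before the middle blocks is at least $1/(8\varepsilon)>dQ$.

Every free block $l$ with $j\le l<m$ satisfies $S(l,m]\le d\,\nu(l,m]$. To see this, note that the next free block $l'<m$, if there is one, has $S[l',m]\le d\,\nu(l',m]$ by the choice of $j$. The remaining blocks of $(l,m]$ form short cells, each of mass at most $\mu\le d$.

Also, $\nu(l,m]\ge1$ and $W(l,m]>8\varepsilon\,\nu(l,m]$. Lemma 3(ii) now gives $S_l\le d$. The total mass of these free blocks exceeds $(d-\mu)\nu(j,m]\ge d\,\nu(j,m]/2$. Repeat the construction with the short cells to the left of $j$, until none remain. The resulting ranges of blocks are disjoint and cover all short cells, which proves (5).

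*Step 4: integration over scales.* Divide (5) by $d^2$ and integrate over $[2\mu,1]$. On the left, a block of positive mass contributes at most $S_j\int_{S_j}^\infty t^{-2}\,dt=1$. Therefore

$$N\ge\frac Q2\ln\frac1{2\mu}\ge\frac{\ln N}{1600\,\varepsilon},$$

which contradicts the definition of $\varepsilon$. ∎

**Proof of Theorem 1(b).** Let $\omega_k=\alpha_k\sum_{t>k}w_t$ and $\omega=\sum_k\omega_k$. The average of the outputs is $\bar y=-\sum_k\omega_kG_k$, and $\max_iq(y_i)\ge q(\bar y)$ by convexity.

Suppose that $\omega\ge N$. Use (4) with $p=1/(8N)$. Rest, then kick in a block that carries at least $\omega/N$ of the sum $\omega$. Then $\bar y\le-\omega/(2N)+2p\omega\le-1/4$, so $q(\bar y)-q^*\ge1/(32N)$.

If $\omega<N$, let all nodes form one group of type $(1;-p,p)$ with $p=1/(2N)$. Then $\bar y\le p\omega\le1/2$, so $q(\bar y)-q^*\ge1/(4N)$. ∎

**Proof of Theorem 2.** Let $\kappa=\delta/(1-\delta)$ and $\varepsilon=\kappa\ln K/(25K)$, with $K$ large. Suppose that on every instance, some way of breaking ties gives error at most $\varepsilon$. The proof of Lemma 1 still applies, and $p=1$ gives $w_0\le\varepsilon$.

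Take an eigenvector $\mathbf u\perp\mathbf 1$ for $\delta$. Scale it and label the nodes so that $u_1=\max_i|u_i|=1/2$ and $u_2<0$. Put $D_k=\sum_{t=1}^k\delta^t\alpha_{k-t}$. If the responses have the form $\mathbf g(k)=-\mathbf u+\mathbf e(k)$ with $\|\mathbf e(k)\|_2\le1/8$, then $\|\mathbf A^t-\mathbf J\|_2\le\delta^t$ gives

$$|v_i(k+1)-z_k-D_ku_i|\le D_k/8.\tag{6}$$

*First instance.* Let $p=4\varepsilon$. Set $e_i=-p$ for $i\ge2$. Let $e_1$ jump from $-p$ to $(2n-1)p$ at a threshold $\theta$. Then $\lambda^*=\theta$, and $G_k$ equals $-p$ or $p$ according as node $1$ queries below or above $\theta$. Choose $\theta=1$ if $p\alpha_0\le1/2$, and $\theta=-1/4$ otherwise. In both cases $\Delta_k=\theta-z_k$ satisfies $\Delta_1\ge1/4$.

At a step $k\ge1$, either $G_k=p$ and $\Delta$ does not decrease, or $v_1(k+1)\le\theta$. In the latter case (6) gives $D_k\le3\Delta_k$. Monotonicity of the stepsizes gives $D_k\ge\kappa(1-\delta^k)\alpha_k$. Hence, by induction, $\Delta_k>0$ and

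$$\Delta_{k+1}\ge\Delta_k\Big(1-\frac{3p}{\kappa(1-\delta^k)}\Big).$$

Since $\sum_{k=1}^K(1-\delta^k)^{-1}=K+O_\delta(1)$, we get $\Delta_k\ge K^{-12/25-o(1)}\ge K^{-1/2}$ for $1\le k\le K$.

The bound $|\hat G|\le p/4$ requires $w\{k:G_k>-p\}\ge3/8$. At such a step, $v_1(k+1)\ge\theta$, so $D_k\ge\Delta_k$ by (6). Discarding $k=0$, we obtain $w\{k:D_k\ge K^{-1/2}\}\ge1/4$.

*Second instance.* Let $a=K^{-1/2}/9$. Let $e_1$ jump from $0$ to $1/16$ at $a$, let $e_2$ jump from $-1/16$ to $0$ at $-a$, and set the other $e_i$ to $0$. Then $\lambda^*=0$. Whenever $D_k\ge K^{-1/2}$, (6) gives $v_1-v_2\ge D_k/4>2a$, so node $1$ or node $2$ queries beyond its threshold. By (3), $\Gamma\ge a/(64n)>\varepsilon$ for large $K$, a contradiction. ∎

### C. Proofs of Results in Section III

By Assumption 2, a product of $t$ consecutive weight matrices is within $2\cdot2^{-\lfloor t/\tau\rfloor}$ of $\mathbf J$ in $\|\cdot\|_\infty$. Unrolling the algorithm and using $|g_i+\eta_i|\le2$, we find that $|v_i(k+1)-z_k|$ and $|\lambda_i(k)-z_k|$ are both at most

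$$r_k=4\sum_{t=1}^k\alpha_{k-t}\,2^{-\lfloor(t-1)/\tau\rfloor}.$$

Because every $\partial q_i$ is monotone on the line,

$$q'_-(z_k-r_k)\le G_k\le q'_+(z_k+r_k).\tag{7}$$

Fix $T\le K$ and set $\alpha_K=0$. For $0\le j\le T$ define

$$M_j=\sum_{k=j}^{T-1}\alpha_k,\qquad Z_j=\Big|\sum_{k=j}^{T-1}\alpha_k\xi_k\Big|,\qquad \rho_j=r_j+2\alpha_j+\mathbb 1\{j=0\}.$$

Let $a_0=\lambda^*$, and let $a_p=\inf\{\lambda:q'_+(\lambda)\ge p\}\in[\lambda^*,\infty]$ for $p\in(0,1]$.

**Lemma 4.** *On every sample path, and simultaneously for all $p\in[0,1]$,*

$$z_T-a_p\le\max_{0\le j\le T}(\rho_j+Z_j-pM_j).$$

*The mirror-image bound holds to the left of $\lambda^*$.*

*Proof.* Assume $a_p<\infty$. Let $j\le T$ be the last time with $z_j\le a_p+r_j$, or $j=0$ if there is none. In either case $z_j-a_p\le r_j+\mathbb 1\{j=0\}$, since $a_p\ge-1$. By (7), $G_k\ge p$ for $j<k<T$. If $j<T$, we also have $G_j\ge-1\ge p-2$. Summing the updates from $j$ to $T$ gives the bound. Reflection of prices and quantities gives its mirror image. ∎

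**Proof of Theorem 3(a).** We have $2\le\Lambda\lesssim\ln(K/\tau)$, and $\Lambda\le L$ when $\sigma>0$. If $m<2\tau$, then $\Phi\gtrsim1$, while zero stepsizes give error at most $2$. So let $m\ge2\tau$, and put

$$\varepsilon_0=\frac\tau m+\frac s{\sqrt m},\qquad \varepsilon_1=\frac\tau m+s\sqrt{\frac{\ln\Lambda}m}.$$

Then $\varepsilon_0\lesssim\varepsilon_1\lesssim\Phi+\Psi$. Since $\alpha_{k-t}\le e^{t/(2\tau)}\alpha_k$ and $e^{1/2}<2$, we have $r_k\lesssim\tau\alpha_k$. Moreover, $\alpha_0=1/(m\varepsilon_0)$ and $T\ge\Lambda m$. The final stepsize $\bar\alpha=\alpha_T$ therefore satisfies

$$\frac{\tau\bar\alpha}{\varepsilon_0}\le\frac{\tau e^{-\Lambda}}{m\varepsilon_0^2}\le e^{-\Lambda}\min\Big\{\frac m\tau,\frac\tau{s^2}\Big\}\le1 .$$

Thus $r:=\max_{T\le k<K}r_k\lesssim\tau\bar\alpha\le\varepsilon_0$.

*Imbalance.* Define the random variables

$$\Pi=\max_{0\le j\le T}\frac{\rho_j+Z_j}{M_j+m\bar\alpha},\qquad Y=\frac1m\max_{T\le j<K}\Big|\sum_{k=j}^{K-1}\xi_k\Big| .$$

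Doob's inequality, in reversed time, gives $\mathbb EY^2\le4s^2/m$. The denominator in $\Pi$ is at least $m\alpha_j/e$, so the terms $\rho_j$ contribute $O(\varepsilon_0)$.

For the terms $Z_j$, cover $[0,T]$ by $O(\Lambda)$ intervals of length $m$. On an interval starting at $l$ we have $\alpha_j\ge\alpha_l/e$. Also, $\sum_{k=l}^{T-1}\alpha_k^2\le m\alpha_l^2$. Hoeffding's maximal inequality gives

$$\mathbb P\Big(\max_{j\ge l}Z_j>u\,s\,\alpha_l\sqrt m\Big)\le2e^{-u^2/2}.$$

A union bound over the intervals yields $\mathbb E\Pi^2\lesssim\varepsilon_1^2$.

We claim that

$$|\hat G|\le2\Pi+2Y+O(\tau/m).\tag{8}$$

By reflection it suffices to bound $\hat G$ from above, and we may assume $p:=\Pi<1$. If $a_p=\infty$, then $G_k\le p$ for all $k$ by (7). Otherwise, Lemma 4 and the definition of $\Pi$ give $z_T\le a_p+pm\bar\alpha$.

Let $j$ be the last time in $[T,K)$ with $z_j\ge a_p-r$, or $j=T$ if there is none. In either case $z_j\ge z_T-pm\bar\alpha-r$. By (7), $G_k\le p$ for $j<k<K$, so $z_K\ge z_j-\bar\alpha-pm\bar\alpha-m\bar\alpha Y$. Substituting into

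$$\hat G=\frac{z_T-z_K}{m\bar\alpha}-\frac1m\sum_{k=T}^{K-1}\xi_k$$

proves (8). Hence $\mathbb E\hat G^2\lesssim\varepsilon_1^2$.

*Cost.* For $k\ge T$, the optimality of $x_i(k+1)$ and the $1$-Lipschitz continuity of $q_i$ give

$$F(\mathbf x(k+1))=\frac1n\sum_i\big[v_i(k+1)g_i(k)-q_i(v_i(k+1))\big]\le F^*+z_kG_k+2r .$$

By convexity,

$$F(\hat{\mathbf x})-F^*\le2r+z_T\hat G+\frac1m\sum_{k=T}^{K-1}(z_k-z_T)G_k .$$

Expand $(z_{k+1}-z_T)^2$, sum over $k$, and use the independence of $\xi_k$ from the past. This shows that the last term has expectation at most $2\bar\alpha$.

Lemma 4 with $p=0$ and Doob's inequality give $\mathbb Ez_T^2\lesssim1+(\tau^2+s^2m)\alpha_0^2\lesssim1$. By the Cauchy–Schwarz inequality, $\mathbb E[F(\hat{\mathbf x})-F^*]\lesssim\varepsilon_1$. Finally, $\Gamma\ge0$ gives $F(\hat{\mathbf x})-F^*\ge-|\hat G|$. The same bound therefore holds for $\mathbb E|F(\hat{\mathbf x})-F^*|$. ∎

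**Proof of Theorem 3(b).** Take $T=K$ and $\gamma=1/(\tau+s\sqrt K)$. For $y\ge\lambda^*$ we have $q(y)-q^*=\int_0^1(y-a_p)_+\,dp$. Lemma 4 and its mirror image give

$$q(\lambda_i(K))-q^*\le\int_0^1\max_{0\le j\le K}(B_j-pM_j)_+\,dp,\qquad B_j=\rho_j+r_K+Z_j .$$

Write $h=K-j$. For the stepsizes (1) and $j\ge1$,

$$\rho_j+r_K\lesssim\frac{\gamma\tau(h+\tau)^2}{K^2},\qquad M_j\ge\frac{\gamma h^3}{3K^2}.$$

Doob's inequality gives $\mathbb E\max_{h\le d}Z_j^2\lesssim s^2\gamma^2d^5/K^4$. We bound the maximum by a sum over ranges of $h$, and use $\int_0^\infty(B-pM)_+\,dp=B^2/(2M)$.

- The range $h\le\tau$ contributes at most $\mathbb E\max B_j\lesssim\gamma\tau^3/K^2\le\gamma\tau^2/K$.
- A range $d<h\le2d$ with $j\ge1$ and $d=2^l\tau<K$ contributes $O(\gamma(\tau^2d+s^2d^2)/K^2)$. The sum over $l$ is $O(\gamma(\tau^2/K+s^2))$.
- The index $j=0$ contributes $O((1+\gamma^2\tau^2+\gamma^2s^2K)/(\gamma K))=O(1/(\gamma K))$.

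The total is $O((\tau+s\sqrt K)/K)$. ∎

**Proof of Theorem 4(a).** We use the standard two-point argument. Let $\sigma>0$, $\mathcal X_i=[-1/2,1/2]$, $f_i(x)=|x|$ and $p=\sigma/(8\sqrt{nK})$. Under two hypotheses, all $b_i$ equal $p$ or all equal $-p$. The measurements take the values $\pm\sigma/2$, with mean $b_i$.

The dual functions are $\pm p\lambda+(|\lambda|-1)_+/2$, so Assumptions 1 and 3 hold. For any output, the two price errors sum to at least $2p$, and so do the two imbalances.

With $\vartheta=2p/\sigma\le1/8$, the Kullback–Leibler divergence between the two laws of the measurements is

$$nK\vartheta\ln\frac{1+\vartheta}{1-\vartheta}\le3nK\vartheta^2=\frac3{16}.$$

By Pinsker's inequality, their total variation distance is below $1/2$. Under one of the hypotheses, the expected error is therefore at least $p/2$. ∎

**Proof of Theorem 4(b).** By Theorem 1 we may assume $\sigma>0$. If $L$ is at most an absolute constant, part (a) suffices. If $x=s^2K/\tau^2\le1$, then $L=\ln(8K/\tau)+\ln(1/x)$, so $\Psi\le(\tau/K)\sqrt x\,L\lesssim\Phi$ and Theorem 1 suffices.

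We may thus assume that $L$ is large and $K>\tau^2/s^2\ge e^L/8$. In particular, $\Psi$ is small. Suppose that $\mathcal E_A\le\varepsilon:=c\Psi$ for a small absolute constant $c\le1$.

*Step 1: most of the weight falls on late, small steps.* Use the fixed matrix $\delta\mathbf I+(1-\delta)\mathbf J$ with $\delta=4^{-1/\tau}$, which satisfies Assumption 2. With no noise and $a=96\varepsilon$, let $U$ have type $(a;-1/3,-1/6)$ and $V$ have type $(-a;1/6,1/3)$. Then $\lambda^*=0$.

The response of a node of $V$ exceeds that of a node of $U$ by at least $2/3$. Hence at step $k$ the query of $U$ exceeds that of $V$ by at least

$$\frac23\sum_{t=1}^k\delta^t\alpha_{k-t}\ge\frac16\min\{H(k),\tau\alpha_k\}.$$

When this exceeds $2a$, one group queries beyond its threshold. By (3), such steps have weight at most $6\varepsilon/a=1/16$. Combining this with Lemma 1 for $p=16\varepsilon$, the steps with

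$$H(k)\ge\frac1{16\varepsilon}\quad\text{and}\quad\tau\alpha_k\le1152\,\varepsilon$$

have weight at least $7/8$. Let $t$ be the first of them.

*Step 2: stages.* Put $h=1152\,\varepsilon K/\tau\ge K\alpha_t$, and $P_k=h+\sum_{u=k}^{t-1}\alpha_u$ for $k\le t$. For large $L$,

$$\frac{P_0}{P_t}\ge\frac{\tau}{18432\,\varepsilon^2K}\ge e^{L/2}.$$

Lemma 3(ii) also holds for blocks of length one. Applying it with $5\varepsilon$ in place of $\varepsilon$, to undo the rescaling in Appendix B, gives $\alpha_k\le46\,\varepsilon P_{k+1}\le P_{k+1}/2$ for $k<t$.

Going backward from $t$, we can therefore find at least $L/3$ disjoint *stages* $[k',k'')$ with $2\le P_{k'}/P_{k''}\le3$. Each has mass at least $P_{k'}/2$. At least $L/6$ of them have at most $6K/L$ steps; call these *brief*.

*Step 3: the noise in a brief stage.* Let $d=\lfloor(\ln L)/3\rfloor$ and

$$p=\frac s{12}\sqrt{\frac{Ld}{12K}}\asymp\Psi .$$

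Take $\mathbf A(k)=\mathbf J$, a single group of type $(0;-p,p)$, and $\eta_i(k)=\pm\sigma$ with equal probabilities. The displacement of $z$ due to noise in a brief stage is a Rademacher sum. It has at most $6nK/L$ terms, and its coefficients add up to at least $\sigma P_{k'}/2$.

Split the terms into $d$ sets of size at most $12nK/(Ld)$. A Rademacher sum $X$ is symmetric and has $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality therefore gives $X\ge\frac12(\mathbb EX^2)^{1/2}$ with probability at least $3/32>e^{-3}$. Apply this to the $d$ sets independently, and use the Cauchy–Schwarz inequality within each set. With probability at least $e^{-3d}\ge1/L$, the displacement is at least

$$\frac{\sigma P_{k'}}{4\sqrt{12nK/(Ld)}}=3pP_{k'}$$

in any prescribed direction.

*Step 4: the price stays on one side.* For each brief stage, prescribe the direction that points from $z_{k'}$ away from $0$, or upward if $z_{k'}=0$. With probability at least $1-e^{-1/6}$, the event of Step 3 occurs in some brief stage. Condition on the history up to the end of the first such stage $[k',k'')$.

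By symmetry, with probability at least $1/2$ the total noise over $[k'',t)$ vanishes or points in the same direction. Independently, Kolmogorov's inequality shows that all partial sums of the noise from step $t$ onward stay below $ph$ in absolute value, except with probability at most

$$\frac{s^2K\alpha_t^2}{p^2h^2}\le\frac{s^2}{p^2K}=\frac{1728}{Ld}\le\frac12 .$$

From step $k'$ onward, the responses move $z$ by at most $pP_{k'}$ in total. On these events, $z_k$ keeps one sign for all $k\ge t$, with $|z_k|\ge3pP_{k'}-pP_{k'}-ph>0$. Hence $|\hat G|\ge(7/8-1/8)p$. It follows that

$$\varepsilon\ge\mathbb E|\hat G|\ge\frac3{16}\,(1-e^{-1/6})\,p\gtrsim\Psi,$$

which is false for small $c$. Thus $\mathcal E_A\gtrsim\Psi$, and Theorem 1(a) supplies the term $\Phi$. ∎
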